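# A Cycle-Free Cone Covering Algorithm for Concave Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meyer (2000) gave a finite cone covering algorithm for minimizing a concave function over a polytope. It solves two linear programs per cone, treats the cones in best-first order and keeps a list to detect cycles. Whether cycles can occur was left open. We show that they can, and that a suitable choice among the subdivision points allowed by that algorithm prevents them. Started at a nondegenerate vertex of an $n$-dimensional polytope, the resulting algorithm is exact and finite for every order of the cones, with no cycle detection and at most one linear program per cone. Along each branch, the value of this program decreases strictly within $e^{O(\sqrt n)}$ subdivisions. With arbitrary allowed subdivision points, cycling is possible if and only if $n\ge4$. With optimal solutions of Meyer's second linear program, it is possible if and only if $n\ge5$.

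**Key words:** Concave minimization, Cone covering algorithm, Cycling

## 1. Introduction

We consider the problem

$$(CP)\qquad \min\{f(x)\mid x\in P\},$$

where $f:\mathbb R^n\to\mathbb R$ is concave and $P=\{x\in\mathbb R^n: Ax\le b\}$ is a polytope of dimension $n\ge2$, given by $m$ inequalities. As explained in [5, 12], $(CP)$ reduces to finitely many instances of the following problem, in which $\gamma$ is a given number:

**core**$(\gamma,P)$: find $x'\in P$ with $f(x')<\gamma$, or establish that $f\ge\gamma$ on $P$.

Tuy's method [14] covers $P$ by cones spanned by $n$ vertices, and splits each unresolved cone at a further vertex. It can cycle [15], although it always meets an optimal solution [11]. The partitioning variant of Bali [2] and Zwart [16] converges [6, 8, 9], but these results give finite termination only with a positive tolerance. Hamami and Jacobsen [4] obtained finiteness by combining splits at vertices with an exhaustive subdivision process.

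Two covering algorithms are closest to our work. That of Meyer and Jaumard [13] cannot cycle, but it uses cones with an arbitrary number of edges and up to $n+1$ linear programs per iteration. That of Meyer [12] keeps cones with $n$ edges and solves two linear programs per cone. Its finiteness theorem [12, Theorem 1] relies on best-first selection and on comparing new cones with a list of processed ones. Meyer left open whether a cycle can actually arise. A later simplicial covering algorithm [17] also uses two linear programs per iteration.

In this paper we strengthen Meyer's theorem. We keep his initial cone, which is built at a nondegenerate vertex, together with his elimination test and his splitting operation. Among the subdivision points that he allows, we select one by linear algebra alone. The list, the best-first order and the second linear program can then all be dropped. Moreover, the number of cones of equal value on a branch is at most $e^{O(\sqrt n)}$, independently of $m$ and of the data. We also answer Meyer's question, and determine the dimensions in which his algorithm can cycle.

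Our rule starts by writing a point of a face as a convex combination of vertices, an idea taken from [13]. It is also related to anti-cycling rules for the simplex method. A son differs from its father by a pivot, and since all sons are kept, only the entering vertex can be chosen. Magnanti and Orlin [10] showed that the choice of the entering variable suffices to prevent cycling in linear programming. Their parametric rules use the costs of the nonbasic columns, which are not available here. Kukharenko and Sanità [7] measure progress by the number of nonbasic variables in the support of an improving direction, but they also choose the leaving variable. We apply such a count at each level of a nested construction, in the spirit of Bland's recursive rule [3], and show that the counts form an integer partition.

Section 2 presents the basic operations and the new rule. Section 3 states the algorithm and Section 4 proves the main theorem. Section 5 settles the cycling question, and Section 6 contains some remarks.

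## 2. Basic operations

All computations are exact. Until Section 6, the number $\gamma$ is fixed.

### 2.1. INITIAL COVERING

As in [12], the origin $O$ is a nondegenerate vertex of $P$, and we may assume $f(O)\ge\gamma$. A *cone* is a set $K=\operatorname{cone}X$, where $X$ consists of $n$ linearly independent vertices of $P$, called its *generators*. The initial cone $K^0$ is generated by the neighbours of $O$, and contains $P$. A vertex with $f(x)<\gamma$ solves the core problem, so all generators are assumed to satisfy $f(x)\ge\gamma$.

### 2.2. ELIMINATION TEST

Fix a ball centred at $O$ that contains $P$. For a generator $x$, let $\theta(x)\ge1$ be the largest $\theta$ such that $\theta x$ lies in this ball and $f(\theta x)\ge\gamma$. The point $\theta(x)x$ is the *$\gamma$-extension* of $x$.

For $K=\operatorname{cone}X$, write $z=\sum_{x\in X}\lambda_x(z)\,x$ and define the linear form

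$$e_K(z)=\sum_{x\in X}\frac{\lambda_x(z)}{\theta(x)}.$$

Thus $0<e_K\le1$ on $X$. Consider

$$LP1(K)\qquad \rho(K)=\max\{e_K(z)\mid z\in P\cap K\}.$$

We call $\rho(K)$ the *value* of $K$. If $\rho(K)\le1$, then $P\cap K$ lies in the convex hull of $O$ and the $\gamma$-extensions. Hence $f\ge\gamma$ on $P\cap K$, and $K$ is eliminated.

Suppose that $\rho(K)>1$. Let $\Omega(K)$ be the set of optimal solutions of $LP1(K)$, and put

$$J(K,\omega)=\{x\in X:\lambda_x(\omega)>0\},\qquad S(K)=\bigcup_{\omega\in\Omega(K)}J(K,\omega).$$

For every $\omega\in\Omega(K)$,

$$|J(K,\omega)|\ge2. \tag{1}$$

Indeed, if $\omega=\lambda x$ with $x\in X$, then $\lambda>1$, and the vertex $x$ would lie strictly between the points $O$ and $\omega$ of $P$.

A *certificate* for $K$ is a linear form $h$ with $h\ge e_K$ on $X$ and $h\le\rho(K)$ on $P$. By linear programming duality, certificates exist and are exactly the forms $\mu^tA$, where $\mu$ is an optimal dual solution of $LP1(K)$. Each certificate defines a face

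$$F_h=\{z\in P:h(z)=\rho(K)\},$$

which does not contain $O$. For $\omega\in\Omega(K)$ we have $\rho(K)=e_K(\omega)\le h(\omega)\le\rho(K)$. Therefore

$$\omega\in F_h,\qquad h=e_K\ \text{ on }J(K,\omega),\qquad J(K,\omega)\cap F_h=\emptyset. \tag{2}$$

### 2.3. SUBDIVISION

A point $w$ is *admissible* for $K$ if it is a vertex of $F_h$ for some certificate $h$, and $e_K(w)>1$. These are the subdivision points allowed in [12]. There, such a point is computed as an optimal vertex of

$$LP2(K,h)\qquad \max\{e_K(z)\mid z\in F_h\}.$$

For each $x\in X$ with $\lambda_x(w)>0$, the cone generated by $(X\setminus\{x\})\cup\{w\}$ is a *son* of $K$. There is at least one son, since $e_K(w)>0$. The sons cover $K$: if $z\in K$ and $t=\min\{\lambda_x(z)/\lambda_x(w):\lambda_x(w)>0\}$, then

$$z=tw+\sum_{x\in X}\bigl(\lambda_x(z)-t\lambda_x(w)\bigr)x$$

lies in the son associated with any $x$ that attains the minimum.

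A *branch* is a sequence of cones, each a son of the preceding one. A *cycle* is a branch that returns to its first cone. The inequality in the next result is [12, Proposition 1]. We also need the case of equality.

**PROPOSITION 1.** *Let $w$ be admissible for $K$, with $f(w)\ge\gamma$, and let $K'$ be the son in which $w$ replaces $x$. Then $\rho(K')\le\rho(K)$, and*

$$\{z\in P\cap K':e_{K'}(z)=\rho(K)\}=\Omega(K)\cap\operatorname{cone}(X\setminus\{x\}). \tag{3}$$

*In particular, if $\rho(K')=\rho(K)$, then $\Omega(K')\subseteq\Omega(K)$ and $S(K')\subseteq S(K)\setminus\{x\}$.*

*Proof.* Put $\rho=\rho(K)$, and let $h$ be a certificate with $h(w)=\rho$. On $X\setminus\{x\}$ we have $h\ge e_K=e_{K'}$, while $h(w)-e_{K'}(w)\ge\rho-1$. If $z\in P\cap K'$ has coordinate $\nu\ge0$ on $w$, it follows that

$$e_{K'}(z)\le h(z)-\nu(\rho-1)\le\rho-\nu(\rho-1).$$

Hence $\rho(K')\le\rho$, and $e_{K'}(z)=\rho$ forces $\nu=0$. Since $e_K$ and $e_{K'}$ agree on $\operatorname{cone}(X\setminus\{x\})$, we obtain (3). ∎

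### 2.4. CHOICE OF THE SUBDIVISION POINT

A *weighting* $\alpha$ assigns nonnegative numbers $\alpha_v$ with sum 1 to the vertices of $P$. Its *support* is $\{v:\alpha_v>0\}$, and its *mean* is $\bar\alpha=\sum_v\alpha_vv$.

We use two procedures. Both are made deterministic by listing points in lexicographic order and using a fixed method for linear systems.

**Decomposition.** For a point $\omega$ in a proper face of $P$, $\operatorname{Dec}(\omega)$ is the weighting with mean $\omega$ given by the usual proof of Carathéodory's theorem. Starting from $z=\omega$, find a vertex $v$ of the smallest face containing $z$. This takes at most $n$ moves, each of which keeps the active constraints active and activates a new one. If $v\ne z$, replace $z$ by the last point of $P$ on the half-line from $v$ through $z$, and repeat. The dimension of the face decreases each time, so $\omega$ is expressed with at most $n$ vertices.

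**Reduction.** Let $D\subseteq X$, and let $\alpha$ be a weighting with $\bar\alpha\in\operatorname{span}D$. Denote the current support by $W$, and consider the system

$$\sum_{v\in W}\delta_v=0,\qquad \sum_{v\in W}\delta_vv\in\operatorname{span}D. \tag{4}$$

While (4) has a nonzero solution, take one, and change its sign if $e_K(\sum\delta_vv)<0$. Replace $\alpha$ by $\alpha+t\delta$, where $t$ is the largest number that keeps the weights nonnegative. Since $\delta$ has a negative entry, $t$ is finite and the support shrinks.

Let $\operatorname{Red}(\alpha,D)$ be the final weighting. It has the following properties.

* **(R1)** Its support is contained in that of $\alpha$. Its mean lies in $\operatorname{span}D$, and the value of $e_K$ there is at least $e_K(\bar\alpha)$.
* **(R2)** Its support has at most $n-|D|+1$ elements, because (4) amounts to $n-|D|+1$ homogeneous equations.
* **(R3)** It depends only on $\alpha$ and $D$, because $e_K$ is determined on $\operatorname{span}D$ by the numbers $\theta(x)$, $x\in D$.

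**Rule R.** The input is a cone $K=\operatorname{cone}X$ with $\rho(K)>1$ and a point $\omega\in\Omega(K)$. Put $\alpha^{-1}=\operatorname{Dec}(\omega)$ and $D_0=J(K,\omega)$. For $k=0,1,\dots$, compute

$$\alpha^k=\operatorname{Red}(\alpha^{k-1},D_k),\qquad W_k=\text{support of }\alpha^k,$$

$$\sigma_k=|W_k\setminus X|-1,\qquad D_{k+1}=X\setminus W_k.$$

Stop at the first index $r$ with $\sigma_r=0$, and return the unique point $w$ of $W_r\setminus X$.

We call $\sigma(K,\omega)=(\sigma_0,\dots,\sigma_r,0,0,\dots)$ the *signature* of $(K,\omega)$.

**PROPOSITION 2.** *Rule R is well defined and stops after $O(mn^4)$ arithmetic operations. Moreover:*

*(i) $D_0\subseteq D_1\subseteq\dots\subseteq D_{r+1}$ and $W_0\supseteq W_1\supseteq\dots\supseteq W_r$;*

*(ii) $\sigma_0\ge\sigma_1\ge\dots\ge\sigma_r=0$ and $\sum_k\sigma_k\le n-2$;*

*(iii) $w$ is a vertex of $F_h$ for every certificate $h$, and $e_K(w)\ge\rho(K)$, so $w$ is admissible;*

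*(iv) if $\lambda_x(w)>0$, then $x\in D_r$.*

*Proof.* Let $h$ be any certificate. Since $\omega$ lies in the face $F_h$, so does the support of $\alpha^{-1}$. The first reduction is defined because $\omega\in\operatorname{span}D_0$, and (2) gives $W_0\cap D_0=\emptyset$. For $k\ge1$, the inclusion $W_k\subseteq W_{k-1}$ gives $W_k\cap D_k=\emptyset$. At every stage, therefore, $D_k\subseteq D_{k+1}$. Thus $\bar\alpha^k\in\operatorname{span}D_{k+1}$, and the next reduction is defined. This proves (i).

By (R1),

$$e_K(\bar\alpha^k)\ge\rho(K)>1. \tag{5}$$

As $e_K\le1$ on $X$, the set $W_k$ is not contained in $X$. Hence $\sigma_k\ge0$, and the $\sigma_k$ are nonincreasing by (i). Counting the points of $W_k$ outside and inside $X$, and using (R2), we get

$$(\sigma_k+1)+(n-|D_{k+1}|)=|W_k|\le n-|D_k|+1.$$

So $\sigma_k\le|D_{k+1}|-|D_k|$. Summing and using (1) gives $\sum_k\sigma_k\le n-|D_0|\le n-2$. Consequently the rule stops with $r\le n-2$, and (ii) holds.

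We have $w\in W_r\subseteq F_h$. All other points of $W_r$ are generators, at which $e_K\le1$. Thus (5) gives $e_K(w)\ge\rho(K)$, which proves (iii). Next,

$$\alpha^r_w\,w=\bar\alpha^r-\sum_{x\in W_r\cap X}\alpha^r_x\,x,\qquad \bar\alpha^r\in\operatorname{span}D_r.$$

The coordinates of $w$ outside $D_r$ are therefore nonpositive, which proves (iv).

Finally, the decomposition makes $O(n^2)$ moves of cost $O(mn^2)$ each. The support starts with at most $n$ points and never grows, so all reductions together solve $O(n)$ linear systems of size $O(n)$. ∎

The next result is the descent property of the rule. It holds for every son.

**PROPOSITION 3.** *Let $w$ be returned by Rule R for $(K,\omega)$, with $f(w)\ge\gamma$. Let $K'$ be the son in which $w$ replaces $x$.*

*(i) If $x\notin J(K,\omega)$, then $\rho(K')=\rho(K)$, $\omega\in\Omega(K')$, and $\sigma(K',\omega)$ is lexicographically smaller than $\sigma(K,\omega)$.*

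*(ii) If $x\in J(K,\omega)$ and $\rho(K')=\rho(K)$, then $S(K')\subsetneq S(K)$ and $\Omega(K')\subseteq\Omega(K)\setminus\{\omega\}$.*

*Proof.* Part (ii) and the first two assertions of (i) follow from Proposition 1. It remains to compare the signatures in case (i). Let $X'=(X\setminus\{x\})\cup\{w\}$, and use primes for the objects computed by Rule R from $(K',\omega)$.

We have $x\notin D_0$, and $x\in D_r$ by Proposition 2(iv). So there is an index $i<r$ with $x\in D_{i+1}\setminus D_i$. We claim that, for every $k\le i$, the computation for $K'$ reaches stage $k$ with $D'_k=D_k$ and $\alpha'^k=\alpha^k$.

For $k=0$, this follows from $J(K',\omega)=J(K,\omega)$ and (R3), since both computations start from $\operatorname{Dec}(\omega)$. Suppose that the claim holds for some $k<i$. Then $x\notin D_{k+1}$, that is, $x\in W_k$. Also $w\in W_r\subseteq W_k$. The exchange of $x$ for $w$ thus takes place inside $W_k$, and so

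$$\sigma'_k=\sigma_k>0,\qquad D'_{k+1}=X'\setminus W_k=X\setminus W_k=D_{k+1}.$$

The computation for $K'$ continues, and (R3) gives $\alpha'^{k+1}=\alpha^{k+1}$. This proves the claim.

At stage $i$ we have $W'_i=W_i$, $w\in W_i$ and $x\notin W_i$. Hence $\sigma'_i=\sigma_i-1$, while all earlier entries of the two signatures agree. ∎

## 3. Algorithm

The algorithm keeps a list $\mathcal Cover$ of cones awaiting subdivision and a list $\mathcal New$ of cones just created. No record of processed cones is kept.

**Step 1 (initialization):** if $f<\gamma$ at $O$ or at a neighbour of $O$, return that point. Otherwise set $\mathcal New=\{K^0\}$ and $\mathcal Cover=\emptyset$.

**Step 2 (fathoming):** for each $K\in\mathcal New$ that has not inherited a solution, solve $LP1(K)$ and let $\omega(K)$ be any optimal solution. Add to $\mathcal Cover$ the cones of $\mathcal New$ with $\rho(K)>1$.

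**Step 3 (cone selection):** if $\mathcal Cover$ is empty, stop and report that $f\ge\gamma$ on $P$. Otherwise remove any cone $K$ from it.

**Step 4 (subdivision point computation):** apply Rule R to $(K,\omega(K))$, obtaining $w$. If $f(w)<\gamma$, return $w$.

**Step 5 (subdivision):** let $\mathcal New$ consist of the sons of $K$ with respect to $w$. Each son that keeps all generators in $J(K,\omega(K))$ inherits $\omega(K)$ and $\rho(K)$. Go to Step 2.

The inherited solutions are optimal by Proposition 3(i).

## 4. Convergence proof

Let $N$ be the number of vertices of $P$. Let $p(j)$ be the number of partitions of the integer $j$, with $p(0)=1$, and put

$$T_n=(n-1)\sum_{j=0}^{n-2}p(j).$$

The classical estimate $p(j)\le e^{\pi\sqrt{2j/3}}$ [1, Theorem 14.5] gives $T_n\le n^2e^{\pi\sqrt{2n/3}}$.

**THEOREM 1.** *Let $f$ be concave on $\mathbb R^n$, and let $O$ be a nondegenerate vertex of the $n$-dimensional polytope $P$.*

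*(a) Whatever choices are made in Steps 2 and 3, no cone occurs twice on a branch, and the algorithm solves* core$(\gamma,P)$ *after finitely many iterations.*

*(b) Whatever choices are made, the values are nonincreasing along each branch, and at most $T_n$ cones of a branch have the same value.*

*(c) Suppose that Step 2 takes the lexicographically largest optimal solution, that equal cones are stored once in $\mathcal Cover$, and that Step 3 selects a cone with lexicographically largest key $\bigl(\rho(K),\omega(K),\sigma(K,\omega(K))\bigr)$. Then no cone is selected twice in the whole run, so there are at most $\binom{N-1}{n}$ subdivisions.*

*Proof.* By Propositions 1 and 2(iii), the values are nonincreasing along a branch. While the value is constant, the sets $S(K)$ are nonincreasing for inclusion. Call the passage from $K$ to a son *minor* if the replaced generator is outside $J(K,\omega(K))$, and *major* otherwise.

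(a) Suppose that a cone occurs twice on a branch. Between the two occurrences, both $\rho$ and $S$ are constant, so all passages are minor by Proposition 3(ii). The point $\omega$ is then inherited throughout, and the signature decreases strictly by Proposition 3(i). This is impossible, since the signature is a function of $(K,\omega)$.

There are at most $\binom{N-1}{n}$ cones, so the branches have bounded length. Each cone has at most $n$ sons. The tree built by the algorithm is therefore finite, and as each of its nodes is selected at most once, the algorithm stops.

A point returned in Step 1 or 4 is a vertex of $P$ at which $f<\gamma$. Since sons cover their father, each time Step 3 begins, $P$ is covered by the eliminated cones and those of $\mathcal Cover$. If $\mathcal Cover$ is empty, the elimination test shows that $f\ge\gamma$ on $P$.

(b) The cones of a branch with a given value are consecutive. If this value is at most 1, there is only one such cone. Otherwise $2\le|S(K)|\le n$ by (1), and each major passage between these cones decreases $|S(K)|$. So there are at most $n-2$ major passages, and they cut the sequence into at most $n-1$ blocks.

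Within a block, the signatures are distinct by Proposition 3(i). By Proposition 2(ii), each signature is a partition of an integer between $0$ and $n-2$. A block thus contains at most $\sum_{j=0}^{n-2}p(j)$ cones.

(c) An inherited solution is again the lexicographically largest one, since $\omega(K)\in\Omega(K')\subseteq\Omega(K)$. Hence the key depends only on the cone. By Propositions 1 and 3, every son that is not eliminated has a smaller key than its father. When $K$ is selected and removed, all cones left in $\mathcal Cover$ have key at most that of $K$. Every cone inserted later has a strictly smaller key, so it differs from $K$. ∎

## 5. Cycling with other subdivision points

We now show that Theorem 1(a) fails for the subdivision points proposed in [12].

**THEOREM 2.** *Consider the subdivision process of Section 2.3, started from $K^0$.*

*(a) With arbitrary admissible subdivision points, an instance of dimension $n$ that leads to a cycle exists if and only if $n\ge4$.*

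*(b) With optimal vertices of $LP2$ as subdivision points, such an instance exists if and only if $n\ge5$. For each $n\ge5$, there is an instance in which a cycle arises for every choice of certificates and of optimal vertices of $LP2$. On this instance, the algorithm of [12] without its anti-cycling step never stops if it uses these subdivision points.*

*Proof.* **Small dimensions.** Let $K_0,K_1,\dots,K_L=K_0$ be a cycle, in which $K_{i+1}$ arises by replacing $x_i$ with $w_i$. By Proposition 1, all these cones have the same value $\rho>1$ and the same set $S=S(K_i)$, and no $x_i$ belongs to $S$. Put $d=n-|S|$. By (1), $1\le d\le n-2$.

Suppose that $d=1$. Since $\lambda_{x_i}(w_i)>0$, all the points $x_i$ and $w_i$ lie strictly on one side of the hyperplane $\operatorname{span}S$. The form $e_{K_{i+1}}-e_{K_i}$ vanishes on this hyperplane and is negative at $w_i$, hence also at $x_0$. But these forms sum to zero over the cycle. Therefore $d\ge2$ and $n\ge4$.

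Suppose now that $d=2$ and that each $w_i$ is optimal for $LP2$. Then $e_{K_i}(w_i)\ge\rho$ by (2). Let $y_i$ be the other generator of $K_i$ outside $S$, and write

$$w_i\equiv\lambda x_i+\lambda'y_i\pmod{\operatorname{span}S},\qquad\lambda>0.$$

By convexity, some $\omega\in\Omega(K_i)$ has $J(K_i,\omega)=S$. If $\lambda'\ge0$, then for small $\varepsilon>0$ the point $(1-\varepsilon)\omega+\varepsilon w_i$ lies in $P\cap K_i$, and $e_{K_i}$ is at least $\rho$ there. This point is optimal and has a positive coordinate on $x_i$, contrary to $x_i\notin S$.

So $\lambda'<0$. Modulo $\operatorname{span}S$, the point $x_i$ is then a positive combination of $w_i$ and $y_i$, and the image of $K_{i+1}$ strictly contains that of $K_i$. This cannot hold all around a cycle. Hence a cycle with optimal solutions of $LP2$ requires $d\ge3$ and $n\ge5$.

**A family of instances.** Let $Z\subset\mathbb R^{n-2}$ be a finite set containing a basis $B_0$. Choose numbers $t_z\in\{2,3\}$, $z\in Z$, such that $0\in\operatorname{conv}\{z:t_z=3\}$. Write the points of $\mathbb R^n$ as $(s,t,y)$ with $y\in\mathbb R^{n-2}$, and define

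$$x^1=(4,0,0),\qquad x^2=(0,4,0),\qquad \tilde z=(5,0,z)\quad(z\in B_0),$$

$$\hat z=(6-t_z,\,t_z,\,2z)\quad(z\in Z),\qquad x^0=(0,1,0)-M\Bigl(x^1+\sum_{z\in B_0}\tilde z\Bigr).$$

Let $P$ be the convex hull of $O$ and these points, with an irredundant description $Ax\le b$. Take $f(x)=\min_i(b-Ax)_i$ and $\gamma=0$. Then $\{f\ge\gamma\}=P$, so $\theta=1$ at every nonzero vertex, and no point of $P$ has $f<\gamma$.

The points $x^1$ and $\tilde z$ form a basis of the hyperplane $t=0$. With $x^0$, they form a basis $X^0$ of $\mathbb R^n$. In this basis, $(s,t,y)$ has coordinate $t$ on $x^0$. Its other coordinates are those of $(s,0,y)$, each increased by $Mt$. The sum of all its coordinates is therefore

$$\varphi(s,y)+\bigl(1+(n-1)M\bigr)t, \tag{6}$$

where the linear form $\varphi$ does not depend on $M$.

Since $0<t_z<4$, we can fix $M\ge1$ so large that $x^2$ and all $\hat z$ have positive coordinates, and that $x^2$ is the unique maximizer of (6) over $P$. Then $O$ is a nondegenerate vertex with neighbours $X^0$, and (6) is $e_{K^0}$. By (2), the only certificate for $K^0$ is $e_{K^0}$ itself, so the only admissible point is $x^2$. Let $K^1$ be the son in which $x^2$ replaces $x^0$.

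For a basis $B\subseteq Z$, let $\ell_B$ be the linear form equal to 1 on $B$. Say that a cone has *type $B$* if its generators are $x^1$, $x^2$ and, for each $z\in B$, one of the points $\tilde z$, $\hat z$. Thus $K^1$ has type $B_0$. For a cone $K$ of type $B$, evaluation at the generators gives

$$e_K(s,t,y)=\frac{s+t-\ell_B(y)}4,\qquad e_K(\hat z)=\frac{3-\ell_B(z)}2\quad(z\in Z). \tag{7}$$

The form $h=(s+t)/4$ is negative at $x^0$. It equals $1$ at $x^1$ and $x^2$, $5/4$ at each $\tilde z$, and $3/2$ at each $\hat z$. The point $\omega^*=(3,3,0)=\frac34(x^1+x^2)$ lies in $P\cap K$, and $e_K(\omega^*)=3/2$. Hence $\rho(K)=3/2$, $\omega^*$ is optimal, and $h$ is a certificate with $F_h=\operatorname{conv}\{\hat z:z\in Z\}$.

By (7), a vertex $\hat z$ is admissible when $\ell_B(z)<1$, and $LP2(K,h)$ amounts to minimizing $\ell_B$ over $Z$. If $z$ has a positive coordinate on $z'$ in the basis $B$, subdivision at $\hat z$ produces a son of type $(B\setminus\{z'\})\cup\{z\}$. It now suffices to exhibit an infinite branch, since such a branch must contain a cycle.

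**Dimension 4.** Let $Q$ be the counterclockwise rotation of the plane by $\pi/2$. Let $Z$ consist of the points

$$u_i=Q^i(1,0),\qquad v_i=Q^i(3,1)\qquad(i\bmod4),$$

with $t_{u_i}=2$, $t_{v_i}=3$ and $B_0=\{u_0,v_0\}$. The points $\hat z$ form two squares in distinct parallel planes, so all of them are vertices of $F_h$. We have

$$v_1=-10u_0+3v_0,\qquad u_1=\tfrac13u_0+\tfrac13v_1.$$

The coefficient sums, $-7$ and $2/3$, are both less than 1. So admissible subdivisions lead through the types

$$\{u_0,v_0\}\to\{u_0,v_1\}\to\{u_1,v_1\}=QB_0.$$

Applying powers of $Q$ continues this branch indefinitely.

**Dimension 5.** Let $Z$ consist of the points

$$u_0=(1,0,0),\quad u_1=(0,1,0),\quad u_2=(0,0,1),$$

$$v_0=(0,3,1),\quad v_1=(1,0,3),\quad v_2=(3,1,0),\quad c=-\tfrac16(1,1,1),$$

with all $t_z=3$ and $B_0=\{u_0,u_1,v_0\}$. The origin is interior to $\operatorname{conv}\{u_0,u_1,u_2,c\}$.

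Here $h$ is the only certificate for a cone of type $B$. Indeed, by (2) applied to $\omega^*$, any certificate has the form $(s+t)/4+\xi(y)$ with $\xi$ linear. Its values at the points $\hat z$ are at most $3/2$, so $\xi\le0$ on $Z$, which forces $\xi=0$.

Put $B_1=\{u_1,v_0,v_1\}$. The two relevant forms take the following values.

| | $u_0$ | $u_1$ | $u_2$ | $v_0$ | $v_1$ | $v_2$ | $c$ |
|---|---|---|---|---|---|---|---|
| $\ell_{B_0}=(1,1,-2)$ | $1$ | $1$ | $-2$ | $1$ | $-5$ | $4$ | $0$ |
| $\ell_{B_1}=(7,1,-2)$ | $7$ | $1$ | $-2$ | $1$ | $1$ | $22$ | $-1$ |

Thus $LP2$ has the unique solution $\hat v_1$ for type $B_0$, and the unique solution $\hat u_2$ for type $B_1$. Since

$$v_1=u_0-9u_1+3v_0,\qquad u_2=v_0-3u_1,$$

there is a branch through the types

$$B_0\to B_1\to\{u_1,u_2,v_1\}.$$

The last basis is the image of $B_0$ under the map $(y_1,y_2,y_3)\mapsto(y_3,y_1,y_2)$, which preserves $Z$. The branch therefore continues indefinitely, and every subdivision point on it is forced.

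**Higher dimensions.** For $n>5$, let $P'$ be the convex hull of the preceding polytope $P\subset\mathbb R^5\times\{0\}$ and the last $n-5$ unit vectors. Define $f$ from $P'$ as before. The origin is again a nondegenerate vertex.

To each cone $K$ of the preceding branch, including $K^0$, associate $K'=K\times\mathbb R_+^{n-5}$. The set $P'\cap K'$ is the convex hull of $P\cap K$ and the new unit vectors, at which $e_{K'}=1$. Hence $\rho(K')=\rho(K)$, and every certificate for $K'$ restricts to the unique certificate for $K$. The face it defines is the convex hull of the old face and possibly some of the new unit vectors. The unique solution of $LP2$ is therefore unchanged, and the cones $K'$ form an infinite branch.

In these instances for $n\ge5$, no point with $f<\gamma$ can be found. Without an anti-cycling step, some cone of the infinite branch is always waiting to be processed, so the algorithm never stops. ∎

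## 6. Discussions

Problem $(CP)$ can be solved without restarting from $K^0$. Begin with $\gamma$ equal to the least value of $f$ at $O$ and its neighbours. When Step 4 finds $f(w)<\gamma$, record $w$ and set $\gamma=f(w)$. Then move the selected cone and all of $\mathcal Cover$ to $\mathcal New$, discard their solutions, and resume at Step 2 with the new extensions. Earlier eliminations remain valid, and $\gamma$ changes fewer than $N$ times. Between two changes, the proof of Theorem 1(a) applies to the tree rooted at each of these cones. The method thus stops with a global minimizer.

Concavity is used only in the elimination test. Theorem 1 remains true for a quasiconcave $f$, with any fixed numbers $\theta(x)\ge1$ that satisfy $f(\theta(x)x)\ge\gamma$. In particular, the extensions need not reach the boundary of the level set.

The bound $T_n$ concerns one value on one branch, and does not bound the total work. The cones may still overlap, and unless the choices of Theorem 1(c) are made, one cone may appear on several branches. Those choices require additional tie-breaking work when $LP1$ has more than one optimal solution. We do not know whether the order of $T_n$ is sharp for Rule R, and we have made no numerical comparison with the algorithm of [12].
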